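\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tchi}{\widetilde\chi}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf A Sharp Edgeworth Accountant: Optimal Finite-Sample\\ Intervals for Differential Privacy Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Edgeworth Accountant of Wang et al.\ bounds the privacy profile $\delta(\epsilon)$ of $m$ composed mechanisms from a few moments of their privacy losses. Without smoothness assumptions, its interval has length of order $e^\epsilon/\sqrt m$. The saddle-point accountant removes the factor $e^\epsilon$, but its certified rate is also $1/\sqrt m$. We give an explicit finite-sample interval around the Edgeworth approximation of any order, for heterogeneous mechanisms under moment assumptions alone. When the mechanisms share a fixed total privacy level, its length is $O(1/m)$. The leading term is $h^2\rho/8$, where $h$ is an effective lattice span computed from fourth moments and $\rho$ is the Gaussian approximation to the density of the privacy loss at $\epsilon$. No accountant that uses a fixed number of moments of each mechanism can improve the constant $1/8$. We also obtain the sharp error of the original Edgeworth estimate, relative error bounds for small $\delta$, and, for NoisySGD, certified relative error $O(m^{-(k+1)/2})$ at every order $k$.
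\end{abstract}

\noindent{\it Keywords:} Differential Privacy, Privacy Accounting, Edgeworth Expansion, Band-Limited Approximation

\section{Introduction}

A privacy accountant turns descriptions of $m$ differentially private (DP) mechanisms into an $(\epsilon,\delta)$ guarantee for their composition. Analytical accountants do this from a few moments of each mechanism. They need $O(m)$ moment evaluations, or $O(1)$ if the mechanisms are identical. This paper asks how accurate a guarantee such an accountant can certify.

Our starting point is the Edgeworth Accountant of Wang, Gao, Zhang, Shen, Su and Wu \cite{EA}. It writes
\begin{equation}\label{eq:profile}
\delta(\epsilon)=\P(Y>\epsilon)-e^\epsilon\,\P(X>\epsilon),
\end{equation}
where $X$ and $Y$ are sums of independent privacy-loss log-likelihood ratios (PLLRs). Replacing both probabilities by Edgeworth expansions gives the approximate Edgeworth Accountant (AEA). Adding an error bound for each probability gives the exact Edgeworth Accountant interval (EEAI). The discussion in \cite{EA} leaves three problems open: to quantify the error of the AEA precisely, to tighten the interval, and to prove finite-sample bounds beyond the first order. We address all three.

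Each probability in \eqref{eq:profile} can have jumps of order $m^{-1/2}$, so separate bounds cannot do better than this in general. In the difference the jumps cancel and leave only kinks. We show that the effect of the kinks is largest, to leading order, for randomized response. For $m$ mechanisms sharing a fixed privacy level, the second-order AEA satisfies
\begin{equation}\label{eq:intro}
-\frac{h^2}{12}\rho_0(\epsilon)-O(m^{-3/2})\ \le\ \delta(\epsilon)-\delta^{\rm AEA}(\epsilon)\ \le\ \frac{h^2}{24}\rho_0(\epsilon)+O(m^{-3/2}).
\end{equation}
Here $\rho_0$ is the normal density with the mean and variance of $Y$, and $h\asymp m^{-1/2}$ is determined by second and fourth moments. Both constants are attained. Our main result, Theorem~\ref{thm:main}, is a finite-sample version of \eqref{eq:intro} in which every term is explicit.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:pllr} develops two tools for sums of PLLRs. Section~\ref{sec:acc} presents the accountant, its guarantees and the matching lower bound. Sections~\ref{sec:num} and~\ref{sec:disc} contain an example and a discussion. Proofs are in the appendices.

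\subsection{Motivating applications}

\noindent\textbf{NoisySGD.} Private training repeats a subsampled Gaussian mechanism many times. The target $\delta$ is usually far below $m^{-1/2}$, so the error must be controlled relative to $\delta$.

\smallskip\noindent\textbf{Federated analytics.} Many different queries are answered on one population, often with Laplace noise, discrete noise or randomized response. The PLLRs are then heterogeneous and have atoms, so bounds that require a density do not apply.

\subsection{Related work}

\noindent\textbf{Central limit and Edgeworth accountants.} Dong, Roth and Su \cite{DRS} proved a central limit theorem for composition with rate $m^{-1/2}$, and with rate $1/m$ for identical pure DP mechanisms. The EEAI rests on a first-order bound of Derumigny, Girard and Guyonvarch \cite{DGG}, stated as Lemma~4.3 in \cite{EA}, and on a tail bound for NoisySGD, Theorem~4.5 in \cite{EA}. It reaches the rate $1/m$ under additional conditions on the characteristic function. For convolutions of discrete Gaussians, Su, Su and Wang \cite{SSW} give a local Edgeworth bound of order $m^{-3/2}$.

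\smallskip\noindent\textbf{Saddle-point accountant.} Alghamdi et al.\ \cite{SPA} tilt the privacy loss exponentially before approximating it, and we take this step from them. They certify their Gaussian approximation by the Berry--Esseen theorem. This is the closest general finite-sample result that we know.

\smallskip\noindent\textbf{Numerical composition.} Convolution methods \cite{KJH,GLW,GKKM} use the whole law of each PLLR. They reach any accuracy, at a cost that grows with the accuracy. Our lower bound concerns accountants based on moments and does not apply to them.

\smallskip\noindent\textbf{Expansions for functions with a kink.} El Karoui and Jiao \cite{EKJ,Jiao} showed that a first-order expansion of $\E(S-x)_+$, for a normalized sum $S$, has error $O(1/m)$ without smoothness of the summands. Thus the order $1/m$ has a precedent in probability. To our knowledge, the sharp one-sided constants for heterogeneous sums, their finite-sample and relative-error forms, and the matching lower bound are new. The extremal role of lattice laws parallels Esseen's theorem for distribution functions \cite{Esseen}.

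\smallskip\noindent\textbf{Band-limited approximation.} Bounding a distribution function through band-limited majorants is the method of Prawitz \cite{Pr72}; see also Vaaler \cite{Vaaler}. Our majorants are built by the interpolation and Laplace transform technique of Graham and Vaaler \cite{GV}. Littmann \cite{Litt} developed this technique for truncated powers, where $x_+$ leads to the numbers $1/12$ and $1/24$, and Carneiro and Littmann \cite{CL} treated further truncated functions.

Table~\ref{tab} compares the analytical accountants.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Length of certified interval & Relative length, pure DP\\
\midrule
EEAI \cite[Lemma 4.3]{EA} & $O(e^\epsilon m^{-1/2})$ & $O(e^\epsilon m^{-1/2}/\delta(\epsilon))$\\
Saddle-point \cite{SPA} & $O(m^{-1/2})$ & $O((1+\epsilon)m^{-1/2})$\\
This paper & $\frac18h^2\rho_0(\epsilon)+O(m^{-3/2})=O(m^{-1})$ & $O((1+\epsilon)^2m^{-1})$\\
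\bottomrule
\end{tabular}
\caption{Guarantees without smoothness assumptions, for regular sequences (Definition~\ref{def:reg}). The last column is for $0\le\epsilon\le c\sqrt m$. At a given tilt, all three methods use $O(m)$ moment evaluations.}
\label{tab}
\end{table}

\subsection{Our contributions}

\noindent\textbf{A sharp finite-sample interval.} Theorem~\ref{thm:main} holds for every $m$, every $\epsilon$ and every order of expansion. It yields a closed-form bound under four moments, the estimate \eqref{eq:intro}, and a relative error bound (Corollaries~\ref{cor:closed}--\ref{cor:rel}).

\smallskip\noindent\textbf{Optimality among moment-based accountants.} Theorem~\ref{thm:opt} constructs two compositions that agree in any prescribed number of moments and whose profiles differ by the full leading length of our interval.

\smallskip\noindent\textbf{Every order for NoisySGD.} Theorem~\ref{thm:sgd} certifies relative error $O(m^{-(k+1)/2})$ for every $k$, uniformly in the sampling rate $p\le1/2$.

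\section{Preliminaries and Problem Setup}\label{sec:prelim}

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\P(\mathcal M(S)\in E)\le e^\epsilon\P(\mathcal M(S')\in E)+\delta$ for all events $E$ and neighboring datasets $S,S'$. The trade-off function $T(P,Q)$ gives the least type II error for testing $P$ against $Q$ at each level. The mechanism is $f$-DP if $T(\mathcal M(S),\mathcal M(S'))\ge f$ for all neighbors.

We describe the $i$-th mechanism by mutually absolutely continuous laws $(P_i,Q_i)$. Its PLLRs $X_i$ and $Y_i$ are the values of $\log(dQ_i/dP_i)$ under $P_i$ and under $Q_i$. They are taken independent over $i$, with sums $X$ and $Y$. The law of $X$ has density $e^{-y}$ with respect to that of $Y$, so \eqref{eq:profile} reads
\begin{equation}\label{eq:delta}
\delta(\epsilon)=\E(1-e^{\epsilon-Y})_+ .
\end{equation}

\begin{fact}[Composition \cite{DRS,EA}]
If the $i$-th mechanism is $T(P_i,Q_i)$-DP and these trade-off functions are symmetric, then the composition is $(\epsilon,\delta(\epsilon))$-DP for all $\epsilon\ge0$. This cannot be improved in general.
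\end{fact}

\begin{fact}[NoisySGD \cite{Bu,EA}]
Let $\mu=1/\sigma$. NoisySGD with $m$ steps, noise multiplier $\sigma$ and Poisson sampling rate $p$ is $(\epsilon,\delta)$-DP, where $\delta$ is the larger of the values \eqref{eq:delta} for the two orderings of the pair $\mathcal N(0,1)$, $(1-p)\mathcal N(0,1)+p\mathcal N(\mu,1)$.
\end{fact}

It therefore suffices to bound \eqref{eq:delta} for one sequence of ordered pairs. To express rates, we use the following model of mechanisms that share a fixed privacy level. The finite-sample bounds do not assume it.

\begin{definition}\label{def:reg}
A sequence of compositions indexed by $m$ is \emph{regular of order $r$} if $\max_i(\E|X_i|^r+\E|Y_i|^r)=O(m^{-r/2})$ and $\liminf\Var Y>0$.
\end{definition}

Examples are randomized response or Laplace mechanisms with parameters of order $m^{-1/2}$, and NoisySGD with fixed $\sigma$ and $p\asymp m^{-1/2}$. We write $\phi$ for the standard normal density and $\widehat g(t)=\int g(x)e^{-\ii tx}dx$. Positive constants $c,C$ may change from line to line, and $c_k,C_k$ depend only on $k$.

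\section{Privacy-Loss Log-likelihood Ratios and Their Effective Span}\label{sec:pllr}

Let $K(\theta)=\log\E e^{\theta Y}$, and fix $\theta\ge0$ with $K(\theta)<\infty$. The value $\theta=0$ is always available. Write $\E_\theta$ for expectation under the density $e^{\theta Y-K(\theta)}$, which keeps the $Y_i$ independent. As in \cite{SPA},
\begin{equation}\label{eq:tilt}
\delta(\epsilon)=D\,\E_\theta\, g_\theta(Y-\epsilon),\qquad D=e^{K(\theta)-\theta\epsilon},\qquad g_\theta(x)=e^{-\theta x}(1-e^{-x})_+ .
\end{equation}
For $\theta>0$ we have $\widehat g_\theta(t)=1/((\theta+\ii t)(\theta+1+\ii t))$. We use the same formula as notation when $\theta=0$.

Let $M$ and $B^2>0$ be the mean and variance of $Y$ under $\E_\theta$. Put
\[
Z_i=\frac{Y_i-\E_\theta Y_i}{B},\qquad L_r=\sum_i\E_\theta|Z_i|^r,\qquad \chi_i(u)=\E_\theta e^{\ii uZ_i},\qquad \chi=\prod_i\chi_i .
\]

\begin{definition}
Let $Y_i'$ be an independent copy of $Y_i$ under $\E_\theta$. The \emph{effective span} $h$ and its standardized form $\ell=h/B$ are given by
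\[
h^2=\frac{\sum_i\E_\theta(Y_i-Y_i')^4}{\sum_i\E_\theta(Y_i-Y_i')^2},\qquad\text{that is,}\qquad \ell^2=\sum_i\big(\E_\theta Z_i^4+3(\E_\theta Z_i^2)^2\big).
\]
\end{definition}

If every $Y_i$ takes two values at distance $h_0$, then $h=h_0$. In general $\max\{L_4,4/m\}\le\ell^2\le4L_4$. A sequence that is regular of order $r\ge4$ has, at $\theta=0$,
\begin{equation}\label{eq:regsizes}
B\asymp1,\qquad h\asymp m^{-1/2},\qquad L_j=O(m^{1-j/2})\quad(2\le j\le r).
\end{equation}
The name comes from the next lemma. The function $|\chi|$ cannot return to $1$ earlier than it would if $Y$ lived on a lattice of span $h$.

\begin{lemma}\label{lem:cf}
Let $\psi(u)=\exp\{-(1-\cos\ell u)/\ell^2\}$. For $0\le u\le2\pi/\ell$ and every $i$,
\[
|\chi(u)|\le\psi(u),\qquad \prod_{j\ne i}|\chi_j(u)|\le\sqrt e\,\psi(u).
\]
Moreover $\psi(2\pi/\ell-u)=\psi(u)\le e^{-2u^2/\pi^2}$ for $0\le u\le\pi/\ell$.
\end{lemma}

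\subsection{Transferred error bound based on band-limited approximations}

We next bound $g_\theta$ from both sides by functions that involve only the frequencies covered by Lemma~\ref{lem:cf}. Let
\[
s(v)=\log\frac{\sinh(v/2)}{v/2},\qquad a=\theta h,\qquad b=(\theta+1)h,
\]
and define
\begin{equation}\label{eq:A}
\begin{aligned}
A^-&=h\big(s'(b)-s'(a)\big), & x^-&=0,\\
A^+&=\frac{e^{\theta s(b)-(\theta+1)s(a)}-1}{\theta(\theta+1)},\qquad & x^+&=\frac12-\frac{s(b)-s(a)}h .
\end{aligned}
\end{equation}
At $\theta=0$ we take limits. This gives $A^-=hs'(h)=h^2/12+O(h^4)$ and $A^+=s(h)=h^2/24+O(h^4)$.

\begin{lemma}\label{lem:band}
For all $\theta\ge0$ and $h>0$, we have $0\le A^-\le h^2/12$ and $0\le A^+\le h^2/24$. For $\theta>0$ there are continuous integrable functions $G^-\le g_\theta\le G^+$ such that:
\begin{enumerate}
\item[(i)] $\widehat{G^\pm}(t)=0$ for $|t|\ge2\pi/h$;
\item[(ii)] $\int(G^\pm-g_\theta)=\pm A^\pm$;
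\item[(iii)] $\widehat{G^\pm}-\widehat g_\theta$ is Lipschitz on $[0,2\pi/h]$ with constant $h^3/(12\pi)$;
\item[(iv)] $G^\pm=g_\theta$ on the lattice $h(x^\pm+\Z)$.
\end{enumerate}
\end{lemma}

By \eqref{eq:tilt}, $\delta(\epsilon)$ lies between the two numbers $D\,\E_\theta G^\pm(Y-\epsilon)$. By (iv), each bound is exact when $Y-\epsilon$ lives on the corresponding lattice.

\section{Sharp Edgeworth Accountant}\label{sec:acc}

Throughout this section $k\ge1$ is an integer, and we assume $K(\theta)<\infty$, $B>0$ and $L_{k+3}<\infty$.

\subsection{Approximate accountant}

Let $\kappa_{r,i}$ be the $r$-th cumulant of $Z_i$ under $\E_\theta$, and let $\lambda_r=\sum_i\kappa_{r,i}$. The Edgeworth polynomials $\Pi_j$ are defined by the formal identity
\begin{equation}\label{eq:gen}
\exp\Big(\sum_{r\ge3}\frac{\lambda_rz^r}{r!}\,y^{r-2}\Big)=\sum_{j\ge0}\Pi_j(z)y^j .
\end{equation}
The polynomial $\Pi_j$ involves only $\lambda_3,\dots,\lambda_{j+2}$. For $0\le n\le k$, the approximate characteristic function and density are
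\[
\tchi_n(u)=e^{-u^2/2}\sum_{j=0}^n\Pi_j(\ii u),\qquad \rho_n(y)=\frac1{2\pi}\int e^{\ii t(M-y)}\tchi_n(Bt)\,dt .
\]
In particular, $\rho_0$ is the $\mathcal N(M,B^2)$ density.

\begin{definition}
The $k$-th order estimate is $\delta_k(\epsilon)=D\int g_\theta(y-\epsilon)\rho_k(y)\,dy$.
\end{definition}

Since $\rho_k$ is a polynomial times a Gaussian density, $\delta_k$ has a closed form in terms of the normal distribution function.

\subsection{Accountant with finite-sample guarantees}

For $0\le j\le k$, define numbers $\gamma_j$ and polynomials $W_j$ by
\begin{align*}
\gamma_j&=\sum_i\bigg(\frac{\E_\theta|Z_i|^{j+3}}{(j+2)!}+\sum_{r=2}^{j+2}\frac{|\kappa_{r,i}|\,\E_\theta|Z_i|^{j+3-r}}{(r-1)!\,(j+3-r)!}\bigg),\\
W_j(u)&=\int_0^u\bigg(\gamma_jv^{j+2}+\sum_{r=3}^{j+2}\frac{|\lambda_r|v^{r-1}}{(r-1)!}W_{j+2-r}(v)\bigg)dv .
\end{align*}
Let $R_k(u)=\sqrt e\,\psi(u)W_k(u)$ for $0\le u\le\pi/\ell$, and $R_k(u)=|\tchi_k(u)|$ for $u>\pi/\ell$.

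\begin{definition}
The $k$-th order \emph{sharp Edgeworth interval} has endpoints
\[
\delta_k^\pm(\epsilon)=\delta_k(\epsilon)\pm D\big(A^\pm\rho_k(\epsilon)+\Delta_k\big),
\]
where
\begin{equation}\label{eq:Delta}
\Delta_k=\frac1\pi\int_0^\infty\Big(|\widehat g_\theta(t)|+\frac{h^2}{12}\Big)R_k(Bt)\,dt+\frac{h^3}{16B^2}.
\end{equation}
\end{definition}

\subsubsection{Bound for arbitrary mechanisms}

\begin{theorem}\label{thm:main}
For every $m$ and every $\epsilon\in\R$,
\[
\delta_k^-(\epsilon)\le\delta(\epsilon)\le\delta_k^+(\epsilon).
\]
The remainder satisfies
\begin{equation}\label{eq:size}
\Delta_k\le C_kL_{k+3}\Big(N+\frac{h^2}B\Big)+\frac{h^3}{16B^2},\qquad\text{where}\quad N=\frac{B}{(1+\theta B)(1+B+\theta B)} .
\end{equation}
\end{theorem}

The first corollary needs no integration. At $\theta=0$, where $D=1$, it uses only fourth moments, as does Lemma~4.3 of \cite{EA}.

\begin{corollary}\label{cor:closed}
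If $h\le B$, then for all $\epsilon$,
\[
|\delta(\epsilon)-\delta_1(\epsilon)|\le e^{K(\theta)-\theta\epsilon}\,\frac{h^2}{2B}.
\]
\end{corollary}

At second order the remainder becomes negligible next to the terms $A^\pm\rho_k$. Let $\delta^{\rm AEA}$ be the estimate of \cite{EA}, in which both probabilities in \eqref{eq:profile} are replaced by their second-order Edgeworth expansions.

\begin{corollary}\label{cor:aea}
Take $\theta=0$ and a sequence that is regular of order $5$. Then, uniformly in $\epsilon\in\R$,
\[
\delta_2^+(\epsilon)-\delta_2^-(\epsilon)=\tfrac18h^2\rho_0(\epsilon)+O(m^{-3/2}),
\]
and \eqref{eq:intro} holds, both for $\delta^{\rm AEA}$ and with $\delta_2$ in its place.
\end{corollary}

For small $\delta$ we use the saddle point. Set $\theta(\epsilon)=0$ if $\epsilon\le\E Y$. Otherwise let $\theta(\epsilon)$ be the root of $K'(\theta)=\epsilon$, when there is one.

\begin{corollary}\label{cor:rel}
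Let $\theta=\theta(\epsilon)$ and $\zeta=h^2(\theta+B^{-1})(\theta+1+B^{-1})$. If $\zeta+L_{k+3}\le c_k$, then
\[
\delta_k^+(\epsilon)-\delta_k^-(\epsilon)\le C_k(\zeta+L_{k+3})\,\delta(\epsilon).
\]
In particular, suppose $\max_i\|Y_i\|_\infty=O(m^{-1/2})$ and $\liminf\Var Y>0$. Then there is $c>0$ such that the first-order interval has relative length $O((1+\epsilon)^2/m)$, uniformly for $0\le\epsilon\le c\sqrt m$.
\end{corollary}

\subsubsection{Optimality}

Fix an integer $r$ and a finite set $\Theta\subset\R$. Call an accountant \emph{moment-based} if it receives only $\epsilon$ and the numbers
\begin{equation}\label{eq:data}
\E\big[Y_i^je^{\tau Y_i}\big],\qquad 1\le i\le m,\quad 0\le j\le r,\quad\tau\in\Theta,
\end{equation}
and always returns an interval that contains $\delta(\epsilon)$. The values $\tau=0$ and $\tau=-1$ give the moments of $Y_i$ and of $X_i$. No limit is placed on its running time.

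\begin{theorem}\label{thm:opt}
(a) Suppose each $Y_i$ takes two values, at a distance that does not depend on $i$. For either sign, if $Y-\epsilon\in h(x^\pm+\Z)$ almost surely, then $|\delta(\epsilon)-\delta_k^\pm(\epsilon)|\le2D\Delta_k$.

(b) For every $r$, $\Theta$ and $\epsilon\ge0$, there are $\epsilon_m\to\epsilon$ and two sequences of compositions with the following properties. Both are regular of every order and consist of pure DP mechanisms with symmetric trade-off functions. They have the same data \eqref{eq:data}, and the same $h$ and $\rho_0$ at $\theta=0$. Their profiles at $\epsilon_m$ differ by
\[
\tfrac18h^2\rho_0(\epsilon_m)+O(m^{-3/2})\asymp m^{-1}.
\]
Hence every moment-based accountant returns an interval at least this long on these inputs.
\end{theorem}

Our interval with $k=2$ and $\theta=0$ becomes moment-based if each $\E|Z_i|^n$ in $\gamma_0,\gamma_1,\gamma_2$ is replaced by its upper bound $(\E Z_i^6)^{n/6}$. For sequences that are regular of order $6$, this keeps $\gamma_j=O(m^{-(j+1)/2})$ and hence the length in Corollary~\ref{cor:aea}. So $1/8$ is the optimal constant in this class. By (a), randomized response attains both $1/12$ and $1/24$.

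Part (a) also covers fixed mechanisms, for which $h\asymp1$ and $B\asymp\sqrt m$. The error bound $Dh^2/(2B)$ is then of order $Dm^{-1/2}$, and this order is attained.

\subsubsection{Bounds of every order for NoisySGD}

The terms $A^\pm\rho_k$ can be dropped when more is known about the mechanisms than their moments.

\begin{theorem}\label{thm:sgd}
(a) If $|\chi(u)|\le\omega$ for all $u\ge\pi/\ell$, then for all $\epsilon$,
\begin{equation}\label{eq:smooth}
|\delta(\epsilon)-\delta_k(\epsilon)|\le D\Big(\frac1\pi\int_0^\infty|\widehat g_\theta(t)|R_k(Bt)\,dt+\frac{h\omega}{\pi^2}\Big).
\end{equation}

(b) For NoisySGD, in either ordering and for all $m$, $p$ and $\theta$, one may take
\[
\omega=\exp\Big(-\frac{mw}7\min\Big\{1,\frac{\pi^2d^2}{4h^2}\Big\}\Big),\qquad w=\phi\Big(1+\frac\mu2\Big)e^{-\mu-K(\theta)/m},\qquad d=p\mu e^{-\mu}.
\]

(c) Let $\theta_p=\frac12\sigma^2\log(1/p)$. There are $C$ and $m_0$, depending only on $\sigma$ and $k$, with the following property. If $m\ge m_0$, $0<p\le1/2$ and $\epsilon\le K'(\theta_p)$, then the right side of \eqref{eq:smooth}, with $\theta=\theta(\epsilon)$ and $\omega$ from (b), is at most
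\[
C\,m^{-(k+1)/2}\,\delta(\epsilon).
\]
For $p\asymp m^{-1/2}$, this range includes all $\epsilon\le c\log m$ and all $\epsilon$ with $\delta(\epsilon)\ge e^{-c\log^2m}$.
\end{theorem}

For comparison, Theorem~4.5 of \cite{EA} bounds $\P(X\ge\epsilon)$ by $2\exp\{-(\epsilon+m\eta)^2/(8m\tau^2)\}$, with $\tau^2\ge\mu^2$ and $0<\eta\le-\E X_1$. If $p\asymp m^{-1/2}$ and $0\le\epsilon=o(\sqrt m)$, then $m\eta=O(1)$ and that bound tends to $2$. On the range in (c), our error bound decays in $\epsilon$ as fast as $\delta(\epsilon)$ itself.

\subsection{Implementation}

Given $\epsilon$ and $k$, the accountant proceeds as follows.
\begin{enumerate}
\item Choose $\theta$. Every choice gives a valid interval, so $\theta(\epsilon)$ need not be found exactly.
\item For each distinct mechanism, compute the tilted moments and absolute central moments up to order $k+3$.
\item Form $D$, $M$, $B$, $h$, $\lambda_r$ and $\gamma_j$, and return $[\delta_k^-(\epsilon),\delta_k^+(\epsilon)]$. If there are two orderings, take the maximum of each endpoint over both.
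\end{enumerate}
For fixed $k$, Step 2 takes $O(m)$ moment evaluations, or $O(1)$ for identical mechanisms. Step 3 involves one integral of an explicit function of one variable. This matches the cost of the EEAI.

\subsection{Extension to other mechanisms}

The Laplace mechanism and its subsampled version have bounded PLLRs, so Theorem~\ref{thm:main} applies to them for all $k$ and $\theta$. Mechanisms that are only $(\epsilon_i,\delta_i)$-DP may have $Y_i=+\infty$ with positive probability. In that case
\[
\delta(\epsilon)=\P(Y=\infty)+\P(Y<\infty)\,\E\big[(1-e^{\epsilon-Y})_+\mid Y<\infty\big].
\]
The proof of Theorem~\ref{thm:main} uses only independence and moments, so it applies to the conditional expectation.

\section{Numerical Example}\label{sec:num}

Consider $m=10^4$ randomized responses with parameter $0.01$, and let $\epsilon=3$, so that $\delta(\epsilon)\approx1.5\times10^{-3}$. With $\theta=2.5$ we have $h=0.02$, $B\approx1$, $L_3\approx0.01$, $D\approx0.044$, $\rho_2(\epsilon)\approx0.40$ and $\Delta_2\approx6\times10^{-7}$. The lengths below are rounded values obtained by substitution in the formulas. The saddle-point entry uses the Berry--Esseen half-length $1.12\,DL_3\sup g_\theta$.

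\begin{center}
\begin{tabular}{ll}
\toprule
Method & Length of certified interval\\
\midrule
EEAI \cite[Lemma 4.3]{EA}, leading term alone & $1.7\times10^{-1}$\\
Saddle-point \cite{SPA} & $1.2\times10^{-4}$\\
Corollary~\ref{cor:closed} & $1.8\times10^{-5}$\\
Theorem~\ref{thm:main} with $k=2$ & $9\times10^{-7}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

A fixed number of moments of each mechanism determines the privacy profile of a regular composition to within $h^2\rho_0/8$, to leading order, and in the worst case no better. Two questions remain. First, for particular inputs, higher moments may rule out a lattice of span $h$ and so permit a shorter interval. We have not identified the best interval for each input. Second, Theorem~\ref{thm:sgd}(c) treats $\sigma$ as fixed and stops at the tilt $\theta_p$. The bound \eqref{eq:smooth} remains valid for small $\sigma$ and larger tilts, but we do not claim that it is tight there.

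\appendix

\section{Proofs in Section \ref{sec:pllr}}

\subsection{Proof of Lemma \ref{lem:cf}}

We use symmetrization and convexity, in the manner of Prawitz \cite{Pr73}. For $x\ge0$ let
\[
V(x)=\prod_{n\ge1}\Big(1-\frac{x}{4\pi^2n^2}\Big)_+^2 .
\]
A product of nonnegative, nonincreasing, convex functions has the same three properties, so $V$ is convex. By the product formula for the sine, $1-\cos y\ge\frac12y^2V(y^2)$ for all real $y$, with equality for $|y|\le2\pi$.

Let $S_i=(Y_i-Y_i')/B$. The measure $E\mapsto\frac12\sum_i\E_\theta[S_i^2\mathbf 1\{S_i\in E\}]$ is a probability measure with second moment $\ell^2$. For $0\le u\le2\pi/\ell$, Jensen's inequality gives
\begin{align*}
\sum_i\big(1-|\chi_i(u)|^2\big)=\sum_i\E_\theta(1-\cos uS_i)&\ge\frac{u^2}2\sum_i\E_\theta\big[S_i^2V(u^2S_i^2)\big]\\
&\ge u^2V(u^2\ell^2)=\frac{2(1-\cos\ell u)}{\ell^2}.
\end{align*}
Now use $|\chi_i|\le\exp\{-\frac12(1-|\chi_i|^2)\}$. Omitting one index lowers the sum by at most $1$, which accounts for the factor $\sqrt e$. The last assertion follows from $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$. \qed

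\subsection{Proof of Lemma \ref{lem:band}}

Assume $\theta>0$. The bounds on $A^\pm$ at $\theta=0$ follow by continuity. The function $s$ is even, $s''(v)=v^{-2}-(2\sinh(v/2))^{-2}>0$, and $s'(v)\to1/2$ as $v\to\infty$. Hence $0<x^+<1/2$.

We approximate $g(x)=g_\theta(hx)=(e^{-ax}-e^{-bx})\mathbf 1\{x>0\}$ by a function $G$, and then set $G^\pm(x)=G(x/h)$. Fix a sign and put
\begin{gather*}
x_n=x^\pm+n,\qquad F(x)=\pi^{-2}\sin^2\pi(x-x_0),\qquad J(v)=\frac{e^{-vx_0}}{1-e^{-v}},\\
\beta(v)=vJ(v)=e^{(1/2-x_0)v-s(v)},\qquad c_*=\beta(a)-\beta(b).
\end{gather*}
For the sign $+$, the choice of $x^+$ makes $c_*=0$. For the sign $-$, we have $x_0=0$. Define the entire functions
\[
H_a(x)=F(x)\sum_{n\ge0}e^{-ax_n}\Big(\frac1{(x-x_n)^2}-\frac a{x-x_n}\Big),\qquad G(x)=H_a(x)-H_b(x)+\frac{c_*F(x)}{x-x_0}.
\]
Then $G=g$ on $x_0+\Z$, which is (iv).

\smallskip\noindent\emph{Step 1: the sign of $G-g$.} Expanding $J$ in a geometric series gives
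\[
H_a(z)=F(z)\int_0^\infty e^{uz}\beta(u+a)\,du\qquad(\operatorname{Re}z<x_0).
\]
In the strip $x_0-1<\operatorname{Re}z<x_0$, geometric expansions on the two half-lines give
\[
\int_\R e^{vz}\beta(v)\,dv=\sum_{n\in\Z}(z-x_n)^{-2}=1/F(z).
\]
Hence $F(z)\int_\R e^{uz}\beta(u+a)\,du=e^{-az}$ in the strip. Subtracting, and continuing analytically, we obtain
\[
H_a(z)-e^{-az}=-F(z)\int_{-\infty}^0e^{uz}\beta(u+a)\,du\qquad(\operatorname{Re}z>x_0-1).
\]
The same formulas hold for $b$. With $\Omega(u)=\beta(u+a)-\beta(u+b)-c_*$, they give
\[
G(x)-g(x)=\begin{cases}F(x)\int_0^\infty e^{ux}\Omega(u)\,du,&x<0,\\[3pt]-F(x)\int_{-\infty}^0e^{ux}\Omega(u)\,du,&x>0.\end{cases}
\]
For the sign $+$, the concavity of $\log\beta$ shows that $\beta(u+a)/\beta(u+b)$ increases in $u$. This ratio equals $1$ at $u=0$. So $u\Omega(u)\ge0$, and $G\ge g$. For the sign $-$, the function $\beta(v)=\frac v2+\frac v2\coth\frac v2$ is convex, so $\Omega$ decreases. Since $\Omega(0)=0$, we get $u\Omega(u)\le0$, and $G\le g$. The point $x=0$ follows by continuity.

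\smallskip\noindent\emph{Step 2: the Fourier transform.} The coefficients of the terms $F(x)/(x-x_n)$ in $G$ sum to $-\beta(a)+\beta(b)+c_*=0$. We may therefore replace each such term by $F(x)[(x-x_n)^{-1}-(x-x_0)^{-1}]$, which has $L^1$ norm $O(n)$ by telescoping. Hence $G$ is integrable.

The series for $G$ also converges in $L^2$. The functions $F(x)/(x-x_n)^2$ and $F(x)/(x-x_n)$ have transforms
\[
\Big(1-\frac{|t|}{2\pi}\Big)_+e^{-\ii tx_n}\qquad\text{and}\qquad\frac{\operatorname{sgn}t}{2\pi\ii}\,\mathbf 1\{|t|<2\pi\}\,e^{-\ii tx_n}.
\]
Since $\widehat G$ is continuous, this proves (i). Summing the geometric series gives, for $0\le t\le2\pi$,
\begin{equation}\label{eq:q}
\widehat G(t)-\widehat g(t)=q(a+\ii t)-q(b+\ii t)+\frac{c_*}{2\pi\ii},\qquad q(v)=\Big(1-\frac v{2\pi\ii}\Big)J(v)-\frac1v .
\end{equation}
At $t=0$ this equals $(J(a)-1/a)-(J(b)-1/b)$. For the sign $-$, we have $J(v)-1/v=\frac12+s'(v)$, so the value is $-A^-/h$. For the sign $+$, the value is $(\beta(a)-1)h/(ab)$. This equals $A^+/h$, because $\log\beta(a)=\theta s(b)-(\theta+1)s(a)$. Rescaling gives (ii), and Step 1 gives $A^\pm\ge0$.

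\smallskip\noindent\emph{Step 3: the Lipschitz bound.} The poles of $q$ are simple. They lie at $2\pi\ii n$ for integers $n\ne0,1$, with residues $(1-n)e^{-2\pi\ii nx_0}$. On the circles $|v|=(2j+1)\pi$ the function $J$ is uniformly bounded, so $q(v)=O(|v|)$ there. Cauchy's formula on these circles yields
\[
q''(v)=2\sum_{n\ne0,1}\frac{(1-n)e^{-2\pi\ii nx_0}}{(v-2\pi\ii n)^3}.
\]
If $\operatorname{Im}v=2\pi\xi$ with $0\le\xi\le1$, it follows that
\[
|q''(v)|\le\frac1{4\pi^3}\sum_{n\ne0,1}\frac{|1-n|}{|n-\xi|^3}.
\]
The sum is convex in $\xi$. It equals $\pi^2/3$ at $\xi=0$ and $\pi^2/3-1$ at $\xi=1$. Thus $|q''(v)|\le1/(12\pi)$. Since $b-a=h$, the derivative of \eqref{eq:q} in $t$ has modulus at most $h/(12\pi)$. Rescaling multiplies this by $h^2$, which proves (iii).

\smallskip\noindent\emph{Step 4: the bounds on $A^\pm$.} We claim that $s''(v)\le2/(24+v^2)$. For $v^2\ge24$ this follows from $s''(v)\le v^{-2}$. For $v^2<24$ it follows from
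\[
4\sinh^2\frac v2=v^2\Big(1+2\sum_{j\ge1}\frac{v^{2j}}{(2j+2)!}\Big)\le v^2\,\frac{24+v^2}{24-v^2},
\]
where we used $(2j+2)!\ge24^j$. In particular $s''\le1/12$, so $A^-\le h^2/12$.

Integrating the bound on $vs''(v)$ gives $vs'(v)-s(v)\le\log(1+v^2/24)$. The probability measure $ab\,h^{-1}v^{-2}dv$ on $[a,b]$ has second moment $ab$. For the sign $+$, Jensen's inequality therefore gives
\[
\log\beta(a)=\frac{ab}h\int_a^b\frac{vs'(v)-s(v)}{v^2}\,dv\le\log\Big(1+\frac{ab}{24}\Big).
\]
Hence $A^+=h^2(\beta(a)-1)/(ab)\le h^2/24$. \qed

\section{Proofs in Section \ref{sec:acc}}

The proofs use Lemmas~\ref{lem:exp} and~\ref{lem:size}, which are proved in Appendix~\ref{app:edge}.

\subsection{Proof of Theorem \ref{thm:main}}

First let $\theta>0$. We show that, for either sign,
\begin{equation}\label{eq:key}
\Big|\E_\theta G^\pm(Y-\epsilon)-\int g_\theta(y-\epsilon)\rho_k(y)\,dy\mp A^\pm\rho_k(\epsilon)\Big|\le\Delta_k .
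\end{equation}
Together with $G^-\le g_\theta\le G^+$ and \eqref{eq:tilt}, this proves that the interval contains $\delta(\epsilon)$.

Put $T=2\pi/h$ and $E=\widehat{G^\pm}-\widehat g_\theta$. Then $E(0)=\pm A^\pm$, so $|E(0)|\le h^2/12$. By Fourier inversion and conjugate symmetry, the left side of \eqref{eq:key} is at most
\[
\frac1\pi\int_0^\infty\big|\widehat{G^\pm}(t)\chi(Bt)-(\widehat g_\theta(t)+E(0))\tchi_k(Bt)\big|\,dt .
\]
On $[0,T/2]$, write the expression inside the modulus as
\[
(\widehat g_\theta(t)+E(0))(\chi-\tchi_k)(Bt)+(E(t)-E(0))\chi(Bt).
\]
On $(T/2,\infty)$, bound its two original terms separately. By Lemma~\ref{lem:exp} and the definition of $R_k$, the terms with the factor $\widehat g_\theta+E(0)$ contribute at most the integral term of \eqref{eq:Delta}. Two terms remain.

By Lemmas~\ref{lem:cf} and~\ref{lem:band}(iii), the first is
\[
\frac1\pi\int_0^{T/2}|E(t)-E(0)||\chi(Bt)|\,dt\le\frac{h^3}{12\pi^2}\int_0^\infty te^{-2B^2t^2/\pi^2}dt=\frac{h^3}{48B^2}.
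\]
For the second, let $T/2\le t\le T$. Since $|\widehat g_\theta'(t)|\le2t^{-3}$, we have
\[
|\widehat g_\theta(t)-\widehat g_\theta(T)|\le t^{-2}-T^{-2}\le6(T-t)/T^3 .
\]
Because $\widehat{G^\pm}(T)=0$, it follows that $|\widehat{G^\pm}(t)|\le(\frac3{4\pi^3}+\frac1{12\pi})h^3(T-t)$. Lemma~\ref{lem:cf} gives $|\chi(Bt)|\le e^{-2B^2(T-t)^2/\pi^2}$. Hence
\[
\frac1\pi\int_{T/2}^T|\widehat{G^\pm}(t)\chi(Bt)|\,dt\le\Big(\frac3{16\pi^2}+\frac1{48}\Big)\frac{h^3}{B^2}.
\]
As $\frac1{24}+\frac3{16\pi^2}<\frac1{16}$, this proves \eqref{eq:key}.

Now let $\theta=0$. The argument above never used that the parameter of $g_\theta$ equals the tilt of the law. Apply it to the untilted law and the function $g_\alpha$, with $\alpha>0$. The remainder is at most $\Delta_k$, since $|\widehat g_\alpha|\le|\widehat g_0|$. As $\alpha\downarrow0$, the functions $g_\alpha$ converge boundedly to $g_0$, and the quantities \eqref{eq:A} converge. This proves the inclusion at $\theta=0$.

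Finally, \eqref{eq:size} follows from Lemma~\ref{lem:size}(i) and (ii). \qed

\subsection{Proof of Corollary \ref{cor:closed}}

Write $v_i=\E_\theta Z_i^2$ and $t_i=\E_\theta Z_i^4$. By Cauchy--Schwarz, $|\kappa_{3,i}|=|\E_\theta Z_i(Z_i^2-v_i)|\le\sqrt{v_i(t_i-v_i^2)}$. Therefore
\[
|\kappa_{3,i}|\,\E_\theta|Z_i|\le v_i\sqrt{t_i-v_i^2}\le\tfrac14(t_i+3v_i^2).
\]
This gives $\gamma_1\le\ell^2/6+\ell^2/8=7\ell^2/24$. Also $|\lambda_3|\le\sqrt{L_4}\le\ell\le1$.

On $[0,\pi/\ell]$, the proof of Theorem~\ref{thm:main} uses $R_1$ only as a bound for $|\chi-\tchi_1|$. By the second part of Lemma~\ref{lem:exp}, we may replace it there by
\[
\ell^2\Big(\frac{7\sqrt e}{96}u^4e^{-2u^2/\pi^2}+\frac1{72}u^6e^{-u^2/2}\Big).
\]
The integral term of \eqref{eq:Delta} is at most $\frac B\pi\int_0^\infty(u^{-2}+\ell^2/12)R_1(u)\,du$. We measure each contribution in units of $B\ell^2=h^2/B$. The range $u\le\pi/\ell$ contributes at most
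\[
\frac1\pi\Big(1+\frac{\pi^2}{12}\Big)\Big(\frac{7\sqrt e}{96}\cdot\frac{\pi^{7/2}}{8\sqrt2}+\frac{\sqrt{\pi/2}}{24}\Big)<0.370 .
\]
The range $u>\pi/\ell$ contributes at most
\[
\frac1\pi\Big(\frac1{\pi^2}+\frac1{12}\Big)\int_\pi^\infty\Big(1+\frac{u^3}6\Big)e^{-u^2/2}du<0.002 .
\]
The term $h^3/(16B^2)$ contributes at most $0.0625$. Finally, $B|\rho_1|\le\pi^{-1}(\sqrt{\pi/2}+1/3)$, so $A^\pm|\rho_1(\epsilon)|$ contributes at most $0.043$. The total is less than $1/2$. \qed

\subsection{Proof of Corollary \ref{cor:aea}}

By \eqref{eq:regsizes} and \eqref{eq:size}, $\Delta_2=O(m^{-3/2})$. Also $\rho_2=\rho_0+O(m^{-1/2})$ uniformly. The statements about $\delta_2$ and $\delta_2^\pm$ now follow from Theorem~\ref{thm:main} and the expansions of $A^\pm$ after \eqref{eq:A}.

Let $\rho^X$ be the second-order Edgeworth density of $X$. Then
\[
|\delta^{\rm AEA}(\epsilon)-\delta_2(\epsilon)|=\Big|\int_\epsilon^\infty e^{\epsilon-y}\big(\rho_2(y)-e^y\rho^X(y)\big)dy\Big|\le\sup_y|\rho_2(y)-e^y\rho^X(y)| .
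\]
It remains to show that the supremum is $O(m^{-3/2})$.

For $-1\le\tau\le0$ we have $\E|Y_i|^5e^{\tau Y_i}\le\E|Y_i|^5+\E|X_i|^5$ and $\E e^{\tau Y_i}\ge e^{-\E|Y_i|}$. So $K\in C^5[-1,0]$, and $K^{(j)}=O(m^{1-j/2})$ there for $2\le j\le5$. Since $K(-1)=K(0)=0$, also $K'=O(1)$. Since $K''(0)\ge c$ and $K'''\to0$, we have $K''\ge c/2$ for large $m$.

The cumulants of $Y$ and $X$ are the derivatives of $K$ at $\tau=0$ and $\tau=-1$. For these two values, put $z=\ii t-\tau$ and $y_j=K^{(j)}(\tau)z^j/j!$. The integrals of $e^{\ii ty}$ against $\rho_2(y)$ and against $e^y\rho^X(y)$ are the respective values of
\begin{equation}\label{eq:two}
e^{y_1+y_2}\big(1+y_3+y_4+y_3^2/2\big).
\end{equation}
Here $|e^{y_1+y_2}|\le Ce^{-ct^2}$. Let $K_\tau$ be the Taylor polynomial of $K$ of degree $4$ at $\tau$. For $|t|\le m^{1/6}$, both $y_3$ and $y_4$ are bounded, so \eqref{eq:two} equals
\[
e^{K_\tau(\ii t)}+O\big(m^{-3/2}(1+|t|)^9e^{-ct^2}\big).
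\]
The coefficients of $K_0-K_{-1}$ are $O(\sup|K^{(5)}|)=O(m^{-3/2})$. Hence the two values of \eqref{eq:two} differ by $O(m^{-3/2}(1+|t|)^9e^{-ct^2})$ on this range. The integrals of their moduli over $|t|>m^{1/6}$ are smaller than any power of $1/m$. Fourier inversion completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:rel}}

We have $h^2/B=\zeta N$ and $L_4\le\ell^2\le\zeta\le1$. By \eqref{eq:size} and Lemma~\ref{lem:size}(iii), both endpoints are within $C_k(\zeta+L_{k+3})DN$ of $\delta_k(\epsilon)$, and $\delta_k(\epsilon)\ge cDN$. If $c_k$ is small, then $\delta(\epsilon)\ge cDN/2$. This proves the first claim.

For the second, let $0\le\theta\le\sqrt m$. Tilting changes the law of each $Y_i$ by a density that is bounded above and away from zero, so $B^2=K''(\theta)\asymp1$. Since $K'(0)=\E Y\ge0$, the point $\theta(\epsilon)$ exists and is $O(\epsilon)$ for $0\le\epsilon\le c\sqrt m$. Also $h\le2\max_i\|Y_i\|_\infty$. Hence $L_4\le\zeta=O((1+\epsilon)^2/m)$, and the first claim applies when $c$ is small and $m$ is large. \qed

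\subsection{Proof of Theorem \ref{thm:opt}}

(a) For $\theta>0$, Lemma~\ref{lem:band}(iv) gives $G^\pm(Y-\epsilon)=g_\theta(Y-\epsilon)$ almost surely, and the claim follows from \eqref{eq:key}. For $\theta=0$, use $g_\alpha$ as in the proof of Theorem~\ref{thm:main}. Replace $\epsilon$ by a point $\epsilon_\alpha\to\epsilon$ that satisfies the lattice condition for the parameter $\alpha$, and let $\alpha\downarrow0$.

\smallskip
(b) By enlarging the data, we may assume that $r\ge5$ is odd, that $0\in\Theta$, and that $\Theta$ is invariant under $\tau\mapsto-1-\tau$. Let $h_0=2/\sqrt m$ and $n=(r+1)|\Theta|$. Define a signed measure $\nu$ by
\[
\int e^{zy}\,\nu(dy)=\prod_{\tau\in\Theta}\Big(2\sinh\frac{(z-\tau)h_0}4\Big)^{r+1}.
\]
It is a convolution of $n$ measures, each with a positive atom at $h_0/4$ and a negative atom at $-h_0/4$. Its atoms therefore lie at $(n-2j)h_0/4$, for $0\le j\le n$, with signs $(-1)^j$. Since $n$ is even, $\nu$ is, up to sign, the difference of two positive measures: $\nu^-$ on $h_0\Z$ and $\nu^+$ on $h_0(\frac12+\Z)$.

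The transform vanishes to order $r+1$ at each $\tau\in\Theta$. So $\nu^-$ and $\nu^+$ give the same integral to $y^je^{\tau y}$ for $j\le r$. In particular they have the same mass, and we normalize them to be probability measures. The transform is invariant under $z\mapsto-1-z$, which means that $e^{-y}\nu(dy)=\nu(-dy)$. Both lattices are symmetric about zero, so $\nu^\pm$ satisfy the same identity. Thus $\nu^\pm$ is the law of the PLLR $Y_m$ for the pair $(P,Q)=(\nu^\pm(-\,\cdot),\nu^\pm)$. This pair has a symmetric trade-off function and is $(nh_0/4,0)$-DP.

Let the first $m-1$ mechanisms be randomized response, with $Y_i=\pm m^{-1/2}$. Mark the quantities of this partial composition, at $\theta=0$, by a circle. Adding $\nu^-$ or $\nu^+$ as the last mechanism gives two regular sequences with equal data \eqref{eq:data}. For both, $h^2=h_0^2(1+O(1/m))$ and $\rho_0=\rho_0^\circ+O(m^{-1/2})$, and $\rho_0$ tends to the $\mathcal N(\frac12,1)$ density.

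Choose $\epsilon_m\in[\epsilon,\epsilon+h_0)$ with $Y^\circ-\epsilon_m\in h_0\Z$. The two profiles at $\epsilon_m$ are $\int\delta^\circ(\epsilon_m-y)\,\nu^\pm(dy)$. Write $\delta^\circ=\delta_2^\circ+\mathcal E$. The function $\delta_2^\circ$ has a uniformly bounded third derivative. The measures $\nu^\pm$ have the same first two moments and are supported within $O(m^{-1/2})$ of zero. So $\delta_2^\circ$ contributes $O(m^{-3/2})$ to the difference of the profiles.

For $y$ in the support of $\nu^-$, part (a) gives
\[
\mathcal E(\epsilon_m-y)=-\tfrac1{12}h_0^2\rho_0^\circ(\epsilon_m)+O(m^{-3/2}).
\]
For $y$ in the support of $\nu^+$, the point $\epsilon_m-y$ is at distance $h_0(\frac12-x^+)=s(h_0)=O(1/m)$ from a point where (a) applies with the sign $+$. The function $\mathcal E$ is Lipschitz with constant $O(m^{-1/2})$. Indeed, $g_0'$ has total variation $2$, and the distribution function of $Y^\circ$ is within $O(m^{-1/2})$ of its Edgeworth expansion by the Berry--Esseen theorem. Hence
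\[
\mathcal E(\epsilon_m-y)=\tfrac1{24}h_0^2\rho_0^\circ(\epsilon_m)+O(m^{-3/2}).
\]
Integrating and subtracting proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:sgd}}

(a) For $\theta>0$, Fourier inversion bounds $|\delta-\delta_k|/D$ by $\frac1\pi\int_0^\infty|\widehat g_\theta(t)||(\chi-\tchi_k)(Bt)|\,dt$. The same bound follows for $\theta=0$ by using $g_\alpha$ and letting $\alpha\downarrow0$. By Lemma~\ref{lem:exp},
\[
|(\chi-\tchi_k)(Bt)|\le R_k(Bt)+\omega\mathbf 1\{t>\pi/h\}.
\]
It remains to note that $\int_{\pi/h}^\infty|\widehat g_\theta|\le h/\pi$.

\smallskip
(b) Put $\Lambda(\xi)=e^{\mu\xi-\mu^2/2}$ and $U=\log(1-p+p\Lambda)$. Under $\E_\theta$, we have $Y_1=\pm U(\xi)$, where $\xi$ has density $e^{-K(\theta)/m}\Gamma\phi$. Here $\Gamma=e^{(1+\theta)U}$ for the sign $+$ and $\Gamma=e^{-\theta U}$ for the sign $-$. Let $I$ be $[\mu/2,\mu/2+1]$ in the first case and $[\mu/2-1,\mu/2]$ in the second. On $I$ we have $\Gamma\ge1$ and $\phi\ge\phi(1+\mu/2)$.

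Also $U'(\mu/2)=p\mu$ and $0\le(\log U')'\le\mu$. So $U(I)$ has length $d'\ge\min_IU'\ge d$, and $\max_IU'\le e^\mu d'$. It follows that the tilted law of $Y_1$ is a mixture that gives weight $w$ to a uniform law on an interval of length $d'$. Since $1-|\sin x/x|\ge\min\{1,x^2\}/7$, we obtain
\[
|\E_\theta e^{\ii tY_1}|\le1-\frac w7\min\Big\{1,\frac{t^2d^2}4\Big\}.
\]
Taking the $m$-th power for $t\ge\pi/h$ proves (b).

\smallskip
(c) Constants now depend only on $\sigma$ and $k$. We have $0\le\theta\le\theta_p$. Let $n=\lceil2\theta+2\rceil$, so that $e^{n\mu^2/2}\le Cp^{-1/2}$. For the sign $+$,
\[
\int\Gamma^2\phi\le\int(1+p\Lambda)^n\phi=\sum_{j=0}^n\binom njp^je^{j(j-1)\mu^2/2}\le\exp\big(npe^{n\mu^2/2}\big)\le C .
\]
For the sign $-$, we have $\Gamma^2\le e^{4p\theta}\le C$. Moreover $|U|\le p(2+\Lambda)$ and $K(\theta)\ge0$. By Cauchy--Schwarz, $e^{K(\theta)/m}\le C$ and $\E_\theta|Y_1|^{k+3}\le Cp^{k+3}$. Thus $w\ge c$. The mixture in (b) shows that $Y_1$ has tilted variance at least $wd^2/12\ge cp^2$. Consequently
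\[
B^2\asymp mp^2,\qquad h\le Cp,\qquad L_{k+3}\le Cm^{-(k+1)/2},\qquad\omega\le e^{-cm}.
\]
Since $(1+\theta)p\le C$, we also have $h/N=\ell(1+\theta B)(1+B+\theta B)\le C\sqrt m$. By Lemma~\ref{lem:size}(i) and (ii), the right side of \eqref{eq:smooth} is at most $Cm^{-(k+1)/2}DN$. For $m\ge m_0$, Lemma~\ref{lem:size}(iii) and \eqref{eq:smooth} then give $\delta(\epsilon)\ge cDN$. This proves the bound.

Finally, if $p\asymp m^{-1/2}$, then $\theta_p\asymp\log m$ and $K''\asymp1$ on $[0,\theta_p]$. Hence $K'(\theta_p)\ge c\log m$. At $\epsilon=K'(\theta_p)$ we have
\[
\delta(\epsilon)<D=\exp\Big(-\int_0^{\theta_p}\tau K''(\tau)\,d\tau\Big)\le e^{-c\log^2m}.
\]
Since $\delta$ is nonincreasing, the last assertion follows. \qed

\section{Details of the Edgeworth approximation error}\label{app:edge}

The first lemma combines Tikhomirov's differential equation method \cite{Tikh} with a cumulant identity of the kind used by Barbour \cite{Barbour}.

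\begin{lemma}\label{lem:exp}
For $0\le j\le k$ and $0\le u\le2\pi/\ell$,
\[
|\chi(u)-\tchi_j(u)|\le\sqrt e\,\psi(u)W_j(u).
\]
On the same range, $|\chi(u)-\tchi_1(u)|\le\frac14\sqrt e\,\gamma_1u^4\psi(u)+\frac1{72}\lambda_3^2u^6e^{-u^2/2}$.
\end{lemma}

\begin{proof}
Consider
\[
\chi_i'(u)-\chi_i(u)\sum_{r=2}^{j+2}\frac{\kappa_{r,i}\ii^ru^{r-1}}{(r-1)!}.
\]
Expand $\chi_i'$ to degree $j+1$, and expand $\chi_i$ to degree $j+2-r$ in the $r$-th term. The polynomial parts cancel, because $\chi_i'=\chi_i(\log\chi_i)'$ near zero. The Taylor remainders add up to at most $u^{j+2}$ times the $i$-th summand of $\gamma_j$.

Multiply by $\prod_{l\ne i}\chi_l$ and sum over $i$. With $a_r(u)=\lambda_r\ii^ru^{r-1}/(r-1)!$ and $\lambda_2=1$, Lemma~\ref{lem:cf} gives
\begin{equation}\label{eq:ode}
\chi'+u\chi=\sum_{r=3}^{j+2}a_r\chi+E_j,\qquad|E_j(u)|\le\sqrt e\,\psi(u)\gamma_ju^{j+2}.
\end{equation}
Differentiating \eqref{eq:gen} in $z$ gives $\tchi_j'+u\tchi_j=\sum_{r=3}^{j+2}a_r\tchi_{j+2-r}$. So $d_j=e^{u^2/2}(\chi-\tchi_j)$ satisfies
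\[
d_j(0)=0,\qquad d_j'=\sum_{r=3}^{j+2}a_rd_{j+2-r}+e^{u^2/2}E_j .
\]
The function $\Psi(u)=\sqrt e\,e^{u^2/2}\psi(u)$ is nondecreasing, since $u\ge\sin(\ell u)/\ell$. We prove $|d_j|\le\Psi W_j$ by induction on $j$, the sum being empty for $j=0$. The induction hypothesis gives $|d_j'|\le\Psi W_j'$, and integration gives $|d_j|\le\Psi W_j$. This is the first claim.

For $j=1$ the coefficient $a_3$ is purely imaginary. Solving \eqref{eq:ode} directly therefore gives
\[
|\chi(u)-e^{-u^2/2-\ii\lambda_3u^3/6}|\le\sqrt e\,\psi(u)\gamma_1u^4/4 .
\]
The second claim follows from $|e^{\ii y}-1-\ii y|\le y^2/2$.
\end{proof}

\begin{lemma}\label{lem:size}
With $N$ as in \eqref{eq:size}, the following hold.
\begin{enumerate}
\item[(i)] $R_k(u)\le C_kL_{k+3}u^2e^{-u^2/5}$ for all $u\ge0$.
\item[(ii)] $\int_0^\infty|\widehat g_\theta(t)|(Bt)^2e^{-B^2t^2/5}dt\le CN$.
\item[(iii)] If $L_{k+3}\le c_k$, then $|\rho_k|\le C/B$. If also $\theta=\theta(\epsilon)$, then $\delta_k(\epsilon)\ge cDN$.
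\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\eta=L_{k+3}^{1/(k+1)}$. Since $L_2=1$, H\"older's inequality gives $L_r\le\eta^{r-2}$ for $2\le r\le k+3$. Hence $|\lambda_r|\le C_k\eta^{r-2}$, $\gamma_j\le C_k\eta^{j+1}$ and $\ell\le2\eta$. By induction,
\[
W_j(u)\le C_k\eta^{j+1}(u^{j+3}+u^{3j+3}).
\]
As $2/\pi^2>1/5$, this proves (i) for $u\le\pi/\ell$.

From \eqref{eq:gen}, we have $|\Pi_j(\ii u)|\le C_k(\eta u)^j(u^2+u^{2j})$ for $1\le j\le k$. If $u>\pi/\ell$, then $\eta u>1$, so
\[
|\tchi_k(u)|\le C_k(\eta u)^{k+1}(1+u^{2k})e^{-u^2/2}.
\]
Since $k\ge1$, this proves (i) on the remaining range.

(ii) After the substitution $u=Bt$, the integral becomes
\[
B\int_0^\infty\frac{u}{|\theta B+\ii u|}\cdot\frac u{|(\theta+1)B+\ii u|}\,e^{-u^2/5}du .
\]
Now use $u/|y+\ii u|\le\sqrt2(1+u)/(1+y)$ for $y\ge0$.

(iii) For $\eta\le1$, the bound on $\Pi_j$ gives $|\tchi_k(u)-\tchi_0(u)|\le C_k\eta u^2e^{-u^2/5}$. Fourier inversion yields $|\rho_k-\rho_0|\le C_k\eta/B$. Together with (ii), it also yields $|\delta_k-\delta_0|\le C_k\eta DN$, where $\delta_0$ is the estimate built from $\rho_0$. For $\theta=0$ we again pass to the limit from $g_\alpha$.

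It remains to show that $\delta_0(\epsilon)\ge cDN$. Either $\epsilon=M$, or $\theta=0$ and $\epsilon\le M$. In the latter case $g_0$ is nondecreasing. So in both cases
\[
\delta_0(\epsilon)\ge D\int_0^\infty e^{-\theta Bx}(1-e^{-Bx})\phi(x)\,dx .
\]
Restrict the integral to $\frac12\le(1+\theta B)x\le1$. There $e^{-\theta Bx}\ge e^{-1}$, $\phi(x)\ge\phi(1)$, and
\[
1-e^{-Bx}\ge\frac{Bx}{1+Bx}\ge\frac{B}{2(1+B+\theta B)} .
\]
This gives $\delta_0(\epsilon)\ge\phi(1)DN/(4e)$.
\end{proof}

\end{document}
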